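\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cube}{\{\pm1\}^n}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\sign}{sign}

\title{An Elementary Proof of the SQ Lower Bound for\\ Smoothed Agnostic Learning of Boolean Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Statistical Query lower bound of \citet{Sin26} for smoothed agnostic learning of halfspaces on $\cube$ under uniform marginals: with flip rate $\sigma$ and excess error $\eps$, a learner needs $2^{\Omega(\sqrt n)}$ queries or tolerance $n^{-\Omega(\log(1+\sigma/\eps^2)/\sigma)}$. Our hard instance is a single sine wave, from which we delete the monomials that meet fewer than half of the blocks of a fixed partition of the coordinates. The triangle inequality shows that this barely changes the wave at any point. The proof is self-contained and needs no special functions, oscillatory integrals or statistical dimension. It covers the whole parameter range of the original theorem and also gives a trade-off between queries and tolerance.
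\end{abstract}

\section{Introduction}

An agnostic learner \citep{Hau92,KSS94} sees examples with arbitrary labels and has to predict almost as well as the best member of a given class. This is expensive even for halfspaces, so \citet{CKKMS24} proposed an easier benchmark, in which the competing classifier is evaluated on a randomly perturbed input. We work with the Boolean version of their model, due to \citet{KM25}.

\begin{definition}[Smoothed agnostic learning]
Let $\eps>0$ and $\sigma\in(0,1/2)$. Let $Z\in\cube$ have independent coordinates with $\Pr[Z_j=-1]=\sigma$, and write $\odot$ for the coordinatewise product. For a class $\mathcal C$ of Boolean functions and $(X,Y)\sim\D$ independent of $Z$, put
\[
\err_\D(h):=\Pr[h(X)\ne Y],\qquad
\opt_{\sigma,\D}:=\min_{f\in\mathcal C}\Pr[f(X\odot Z)\ne Y].
\]
A learner \emph{succeeds} on $\D$ if it returns $h:\cube\to\{\pm1\}$ with $\err_\D(h)\le\opt_{\sigma,\D}+\eps$.
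\end{definition}

\paragraph{Boolean Halfspaces.}
In this paper $\mathcal C$ is the class of halfspaces $x\mapsto\sign(w\cdot x-\theta)$. For odd $n$ it contains the majority $\Maj_n(x)=\sign(x_1+\dots+x_n)$ and its signed versions $\Maj_n(u\odot x)$, $u\in\cube$. These are the only halfspaces we use. When $X$ is uniform, the $L^1$ regression algorithm of \citet{KKMS08} is a smoothed agnostic learner of complexity $n^{O(\log(1/\eps)/\sigma)}$ \citep[Theorem~1.4]{Sin26}.

\paragraph{SQ Lower Bounds.}
A Statistical Query (SQ) algorithm \citep{Kea98} has access to $\D$ only through the following oracle. It may be adaptive and randomized, and its guarantee must hold however the oracle chooses among the legal answers.

\begin{definition}[STAT oracle]
On a query $q:\cube\times\{\pm1\}\to[-1,1]$ of \emph{tolerance} $\tau>0$, the oracle may answer with any number within $\tau$ of $\E_\D[q(X,Y)]$.
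\end{definition}

\citet{Sin26} showed that $L^1$ regression is nearly optimal among such algorithms. The exponent in the lower bound is
\[
\Lambda:=\frac{\log(1+\sigma/\eps^2)}{\sigma}.
\]

\begin{theorem}[{\citealp[Theorems 1.3 and B.10]{Sin26}}]\label{thm:main}
For all $c_0>0$ and $\eta_0\in(0,1/2)$ there are $a_0,n_0>0$ with the following property. Suppose that $\sigma\in(0,0.499]$, $\eps\in(0,1/4]$, $n\ge n_0$ is odd, and $m:=\lfloor a_0\Lambda\rfloor$ satisfies $1\le m\le c_0n^{1/2-\eta_0}$. Then there is a family of distributions with uniform $X$-marginal such that an SQ algorithm which succeeds on each of them with probability at least $2/3$ needs $2^{\Omega(\sqrt n)}$ queries or a query of tolerance less than $2\sqrt6\,n^{-m/16}$.
\end{theorem}

\paragraph{Our contribution.}
We prove Theorem~\ref{thm:main} with a different hard family from the one specified in the original. Both halves of the argument become elementary.

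(i) We obtain a bounded function that has no low-degree part and correlates with the smoothed majority by expanding one finite product and discarding some of its terms.

(ii) We show, by Cauchy--Schwarz and one exponential moment, that a fixed query almost never detects a random sign change of this function. A union bound over the queries finishes the proof.

The same argument yields a more general statement, of which Theorem~\ref{thm:main} is the case $k=m$, $p=\sqrt n$. Throughout, $B:=10^{11}$; we have not tried to optimize this constant.

\begin{theorem}\label{thm:tradeoff}
Let $\sigma\in(0,0.499]$, $\eps>0$, and let $n$ be odd. Let the integer $k\ge1$ and the real number $p$ satisfy $k\le\Lambda/B$ and $k\le p\le n/B^2$, and set
\[
\tau:=\eps\,(B^2p/n)^{k/4}.
\]
There are distributions $\{\D_u\}_{u\in\cube}$ with uniform $X$-marginal such that an SQ algorithm which succeeds on each $\D_u$ with probability at least $2/3$ needs at least $2^p/3-1$ queries or a query of tolerance less than $\tau$.
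\end{theorem}

\section{Related Work}

The closest work is \citet{Sin26}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. We take three things from it: the sine wave as a starting point, the embedding $x\mapsto u\odot x$, and the short calculation that relates the degree to $\Lambda$.

The use of bounded functions without low-degree part in SQ lower bounds for agnostic learning is due to \citet{DFTWW15}. They also construct such functions by removing a low-degree part of small $L^2$ norm, which they control by hypercontractivity. The part that we remove is small in $L^\infty$, so boundedness needs no separate argument.

Blocks and periodic functions of a sum have been combined before. \citet{BGP12} use block sums modulo an integer to build $k$-wise independent distributions that bias the majority. \citet{DK26} match $k$ Gaussian moments by splitting a Gaussian into $O(k)$ summands and conditioning their sum modulo $1$. Their construction needs only a constant fraction of the summands to be uniform, and our rule of keeping the monomials that meet half of the blocks is a Fourier counterpart of that idea.

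Answering queries according to a reference distribution is the standard method for SQ lower bounds \citep{Kea98,FGRVX17}. In the Gaussian setting, \citet{DKRS23} replace pairwise correlations by the concentration of a fixed query over a random hidden direction, as we do here. Our concentration lemma is a weak relative of the level-$k$ inequalities, and its exponential-moment proof resembles the usual argument for level $1$; see \citet[Chapters 5 and 9]{OD14}. Finally, the identity \eqref{eq:russo} below is the Margulis--Russo formula for majority at an imaginary bias; compare \citet[Chapters 5 and 8]{OD14}. We prove what we need of these directly.

\paragraph{Weaker and transferred lower bounds.}
\citet{Sin26} discusses two other routes, and neither gives Theorem~\ref{thm:main}. Sparse parities have the right exponent, but there are too few of them to force $2^{\Omega(\sqrt n)}$ queries. A transfer of the Gaussian bound of \citet{DK26} would give the exponent $\log(1/\eps)+1/\sigma$ for $\eps\le\sigma$, whereas $\Lambda$ is then of the order of the product of these two terms.

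\section{Preliminaries}

\paragraph{Notation.}
Logarithms are natural, $i=\sqrt{-1}$ and $[n]=\{1,\dots,n\}$. Expectations over $\cube$ are uniform unless stated otherwise. For real functions, $\langle f,g\rangle=\E[fg]$, and $f^{(u)}(x):=f(u\odot x)$.

\paragraph{Fourier--Walsh Analysis.}
With $\chi_S(x)=\prod_{j\in S}x_j$, every $f:\cube\to\mathbb R$ equals $\sum_{S\subseteq[n]}\hat f(S)\chi_S$, where $\hat f(S)=\langle f,\chi_S\rangle$. Since the $\chi_S$ are orthonormal, $\sum_S\hat f(S)^2=\E[f^2]$ and
\begin{equation}\label{eq:shift}
\langle f,g^{(u)}\rangle=\sum_S\hat f(S)\,\hat g(S)\,\chi_S(u).
\end{equation}

\paragraph{Noise operator.}
Put $\rho:=1-2\sigma$ and $T_\rho f(x):=\E_Z[f(x\odot Z)]$. Then $T_\rho\chi_S=\rho^{|S|}\chi_S$. In particular, $T_\rho$ is self-adjoint and commutes with $f\mapsto f^{(u)}$.

\section{Technical Overview}

This section states the two lemmas behind Theorem~\ref{thm:tradeoff} and explains why they hold. Complete proofs are in Appendix~\ref{app:proofs}.

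\paragraph{Technical comparison with \citet{Sin26}.}
The original proof cancels the low Fourier levels by integrating sine waves of all frequencies against a Laguerre weight. The hard step is to bound that integral, which takes estimates for Hermite functions, their derivatives and their Fourier transforms, together with a non-stationary phase argument. The lower bound is then derived from Krawtchouk estimates, a packing of directions and the statistical dimension theorem of \citet{FGRVX17}. We use one frequency and no integral weight, and the bound on the witness comes from counting terms in \eqref{eq:close}. The Fourier coefficients of our witness decay geometrically by construction, which lets Lemma~\ref{lem:hide} replace the three tools of the second half.

\subsection{Construction of the Truncated Sine Witness}

For $r\ge0$, let
\[
G_r(x):=\prod_{j=1}^n(1+irx_j)=\sum_{S\subseteq[n]}(ir)^{|S|}\chi_S(x),
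\qquad M_r:=(1+r^2)^{n/2}.
\]
Then $|G_r(x)|=M_r$ for every $x$, and $\Imag G_r/M_r$ is the sine wave $\sin\bigl(\arctan(r)\sum_jx_j\bigr)$.

For $1\le k\le n/2$, partition $[n]$ into $2k$ blocks $I_1,\dots,I_{2k}$, each of size at least $\lfloor n/(2k)\rfloor\ge n/(4k)$. Call $S\subseteq[n]$ \emph{spread} if it meets at least $k$ blocks, and define
\[
H_r:=\sum_{S\text{ spread}}(ir)^{|S|}\chi_S .
\]
This function has no terms of degree less than $k$, and $T_\rho H_r=H_{\rho r}$.

The point is that $H_r$ is close to $G_r$ everywhere. Once $r$ is a large multiple of $\sqrt{k/n}$, each block contributes a factor of modulus at least $100$ to $G_r$. Restricting to the monomials that miss a block replaces this factor by $1$. The deleted monomials miss more than $k$ blocks, and the resulting gain of $100^{-k}$ outweighs the at most $4^k$ ways to choose those blocks. The witness is a multiple of $\Imag H_r$.

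\begin{lemma}[Witness]\label{lem:witness}
Let $\sigma\in(0,0.499]$, $\eps>0$, let $n$ be odd, and let $k$ be an integer with $1\le k\le\min\{n/2,\Lambda/B\}$. There is $\psi:\cube\to[-1,1]$ such that
\begin{enumerate}[label=(\roman*)]
\item $\hat\psi(S)=0$ for $|S|<k$, and $\hat\psi(S)^2\le\eps^2\bigl(Bk/(8n)\bigr)^{|S|}$ for all $S$;
\item $\langle T_\rho\Maj_n,\psi\rangle\ge4\eps$.
\end{enumerate}
\end{lemma}

\subsection{Hiding the Direction}

For $u\in\cube$, let $\D_u$ have uniform $X$-marginal and $\E[Y\mid X=x]=\psi^{(u)}(x)$. Let $\D_0$ be uniform on $\cube\times\{\pm1\}$.

\begin{lemma}[Hidden direction]\label{lem:hide}
Let $1\le k\le p\le n/B^2$ and $\tau=\eps(B^2p/n)^{k/4}$, and let $\psi$ satisfy Lemma~\ref{lem:witness}(i). For every $f:\cube\to[-1,1]$ and uniformly random $u\in\cube$,
\[
\Pr_u\bigl[\,|\langle f,\psi^{(u)}\rangle|>\tau\,\bigr]\le2^{1-p}.
\]
\end{lemma}

Consider an algorithm that makes far fewer than $2^p$ queries of tolerance $\tau$. By Lemma~\ref{lem:hide}, for most $u$ the oracle for $\D_u$ can answer all of them as if the distribution were $\D_0$. The hypothesis produced from these answers does not depend on $u$, so for most $u$ its correlation with the labels is at most $\tau\le\eps$. By Lemma~\ref{lem:witness}(ii), however, success requires correlation $2\eps$.

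\section{Conclusion and Future Directions}

A single truncated sine wave suffices for the near-optimal SQ lower bound, with an absolute constant $a_0$ and for degrees up to a constant multiple of $n$. The sine--Laguerre witness remains sharper for $L^1$ approximation in its own range of degrees, where it gives a better constant in the exponent (Remark~\ref{rem:L1}). Our argument does not close the logarithmic gap between $\Lambda$ and the exponent $\log(1/\eps)/\sigma$ of the upper bound when $\sigma$ is of order $\eps^2$. Since the truncation uses only the product structure of the wave, it would be interesting to try it for other product marginals.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:witness}}

Set
\[
s:=200\sqrt{k/n},\qquad t:=s/\rho,\qquad
\psi:=\frac{1600\,\eps\sqrt k}{M_s}\,\Imag H_t .
\]
Since $\rho\ge0.002$, we have $t^2\le10^{10}k/n\le Bk/(8n)$.

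\paragraph{The deleted part is small.}
Let $r\ge s$ and $g_\ell:=\prod_{j\in I_\ell}(1+irx_j)$. By Bernoulli's inequality, $|g_\ell|^2=(1+r^2)^{|I_\ell|}\ge s^2n/(4k)=10^4$. In particular, $M_s\ge10^{4k}$. Expand
\[
G_r=\prod_{\ell=1}^{2k}\bigl(1+(g_\ell-1)\bigr)=\sum_{J\subseteq[2k]}\ \prod_{\ell\in J}(g_\ell-1).
\]
The term indexed by $J$ consists of the monomials of $G_r$ that meet exactly the blocks in $J$. Hence $G_r-H_r$ is the sum of the terms with $|J|<k$, of which there are at most $4^k$. At every point of the cube, therefore,
\begin{equation}\label{eq:close}
\frac{|G_r-H_r|}{M_r}
\le\sum_{|J|<k}\ \prod_{\ell\in J}\frac{|g_\ell-1|}{|g_\ell|}\prod_{\ell\notin J}\frac1{|g_\ell|}
\le\frac{4^k\cdot2^k}{100^{k+1}}
\le\frac1{1250\sqrt k}.
\end{equation}

\paragraph{Fourier coefficients.}
Spread sets have at least $k$ elements, so $\hat\psi(S)=0$ for $|S|<k$. As $1600\sqrt k\le M_s$, we also have $|\hat\psi(S)|\le\eps t^{|S|}$. This is (i).

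\paragraph{Correlation with the majority.}
Let $\beta$ be the probability that $n-1$ uniform signs sum to zero. The standard bound $\binom{2N}{N}4^{-N}\ge1/(2\sqrt N)$ for $N\ge1$ gives $\beta\ge1/\sqrt{2n}$. The average of $x_j\Maj_n(x)$ over $x_j$ is $1$ if the other coordinates sum to zero, and $0$ otherwise. In the first case, $\prod_{j'\ne j}(1+irx_{j'})=(1+r^2)^{(n-1)/2}$. Thus
\begin{equation}\label{eq:russo}
\frac{d}{dr}\E[\Maj_n\,G_r]
=i\sum_{j=1}^n\E\Bigl[x_j\Maj_n(x)\prod_{j'\ne j}(1+irx_{j'})\Bigr]
=i\,n\beta\,(1+r^2)^{(n-1)/2}.
\end{equation}
We integrate from $0$ to $s$, using $\sqrt{1+r^2}\ge r/s$ on this interval and $M_s\ge10^4$:
\[
\langle\Maj_n,\Imag G_s\rangle
\ge\frac\beta s\int_0^s nr\,(1+r^2)^{n/2-1}\,dr
=\frac\beta s\,(M_s-1)
\ge\frac{M_s-1}{200\sqrt{2k}}
\ge\frac{M_s}{300\sqrt k}.
\]
Now $T_\rho H_t=H_s$, and \eqref{eq:close} with $r=s$ gives (ii):
\[
\langle T_\rho\Maj_n,\psi\rangle
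=\frac{1600\,\eps\sqrt k}{M_s}\,\langle\Maj_n,\Imag H_s\rangle
\ge1600\,\eps\Bigl(\frac1{300}-\frac1{1250}\Bigr)\ge4\eps .
\]

\paragraph{Boundedness.}
Since $t^2-s^2=(1-\rho^2)t^2\le4\sigma t^2$, we have $M_t/M_s\le e^{n(t^2-s^2)/2}\le e^{B\sigma k/4}$. By \eqref{eq:close} with $r=t$, also $|H_t|\le2M_t$. Hence
\begin{equation}\label{eq:sup}
\|\psi\|_\infty\le3200\,\eps\sqrt k\,e^{B\sigma k/4}.
\end{equation}
The hypothesis $k\le\Lambda/B$ and the inequality $e^a-1\ge ae^{a/2}$ for $a\ge0$ give
\[
\sigma/\eps^2\ge e^{B\sigma k}-1\ge B\sigma k\,e^{B\sigma k/2}.
\]
So the right side of \eqref{eq:sup} is at most $3200/\sqrt B<1$. \qed

\begin{remark}\label{rem:L1}
Only the last step used $k\le\Lambda/B$. Dividing (ii) by \eqref{eq:sup} therefore shows, for $\sigma\le0.499$, odd $n$ and every $1\le k\le n/2$, that
\[
\inf_{\deg P<k}\E\,|T_\rho\Maj_n-P|\ \ge\ \frac{e^{-B\sigma k/4}}{800\sqrt k}.
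\]
\citet[Lemma~4.1]{Sin26} obtains the stronger bound $\Omega(\rho^{2k-1}/\sqrt k)$ for $k=O(n^{1/2-\eta})$ with fixed $\eta>0$. The difference in the exponent affects only the constant $a_0$ in Theorem~\ref{thm:main}.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:hide}}

Let $A:=\{u:\langle f,\psi^{(u)}\rangle>\tau\}$. Since we may replace $f$ by $-f$, it suffices to show that $|A|<2^{n-p}$. Suppose otherwise. Let $V,W$ be independent and uniform on $A$, and let $c_S:=\E[\chi_S(V)]$.

Put $z:=k/\sqrt{pn}$ and $\lambda:=(B/8)\sqrt{p/n}$. Both are at most $1$, and $\lambda z=Bk/(8n)$. So (i) gives $\hat\psi(S)^2\le\eps^2\lambda^kz^{|S|}$ for every $S$. Averaging \eqref{eq:shift} over $A$ and applying Cauchy--Schwarz with $\sum_S\hat f(S)^2\le1$, we get
\[
\tau^2<\Bigl(\sum_S\hat f(S)\hat\psi(S)c_S\Bigr)^2
\le\eps^2\lambda^k\sum_Sz^{|S|}c_S^2
=\eps^2\lambda^k\,\E\prod_{j=1}^n(1+zV_jW_j)
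\le\eps^2\lambda^k\,\E\,e^{z\,V\cdot W}.
\]
The density of $V$ with respect to the uniform distribution is at most $2^p$. Using Jensen's inequality with exponent $p/k\ge1$ and then conditioning on $W$,
\[
\bigl(\E\,e^{z\,V\cdot W}\bigr)^{p/k}
\le\E\,e^{\sqrt{p/n}\;V\cdot W}
\le2^p\bigl(\cosh\sqrt{p/n}\,\bigr)^n
\le2^pe^{p/2}\le4^p .
\]
Therefore $\tau^2<\eps^2(4\lambda)^k\le\eps^2(B^2p/n)^{k/2}=\tau^2$, a contradiction. \qed

\subsection{Proof of Theorems~\ref{thm:tradeoff} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Take $\psi$ from Lemma~\ref{lem:witness}, so that $\D_u(x,y)=2^{-n-1}(1+y\psi^{(u)}(x))$ is a probability distribution. The halfspace $\Maj_n^{(u)}$ shows that
\[
\opt_{\sigma,\D_u}\le\tfrac12\bigl(1-\langle T_\rho\Maj_n,\psi\rangle\bigr)\le\tfrac12-2\eps .
\]
Since $\err_{\D_u}(h)=\frac12(1-\langle h,\psi^{(u)}\rangle)$, success on $\D_u$ requires
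\begin{equation}\label{eq:success}
\langle h,\psi^{(u)}\rangle\ge2\eps>\tau .
\end{equation}
For a query $q$, put $f_q(x):=\frac12\bigl(q(x,1)-q(x,-1)\bigr)\in[-1,1]$. Then
\[
\E_{\D_u}[q]-\E_{\D_0}[q]=\langle f_q,\psi^{(u)}\rangle .
\]
Let the oracle for $\D_u$ answer $\E_{\D_0}[q]$ if this difference has absolute value at most $\tau$, and $\E_{\D_u}[q]$ otherwise. These answers are legal for every tolerance of at least $\tau$.

Suppose the algorithm makes at most $Q$ queries, all of tolerance at least $\tau$. Fix its random coins and run it for at most $Q$ queries, answering each query $q$ by $\E_{\D_0}[q]$. The functions $f_q$ of this run and its output, if there is one, form a list of at most $Q+1$ functions that does not depend on $u$. By Lemma~\ref{lem:hide}, for all but a $(Q+1)2^{1-p}$ fraction of the vectors $u$, every $f$ on the list has $|\langle f,\psi^{(u)}\rangle|\le\tau$. For such $u$, the run against the oracle for $\D_u$ agrees with this run query by query, and it fails by \eqref{eq:success}. Averaging over the coins and $u$ gives $2/3\le(Q+1)2^{1-p}$, that is, $Q\ge2^p/3-1$.
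\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_0:=1/B$ and $n_0:=\max\{B^8,c_0^{1/\eta_0}\}$. Then $m\le\Lambda/B$ and $m\le\sqrt n\le n/B^2$, so Theorem~\ref{thm:tradeoff} applies with $k=m$ and $p=\sqrt n$. The algorithm needs at least $2^{\sqrt n}/3-1$ queries or a query of tolerance less than
\[
\eps\,(B^2/\sqrt n)^{m/4}\le\eps\,n^{-m/16}<2\sqrt6\,n^{-m/16}. \qedhere
\]
\end{proof}

\begin{remark}
The conditions that $m\ge1$ and that $n$ is odd are absent from the informal statement in \citet[Theorem~1.3]{Sin26}, and that version follows as well. By concavity, $\Lambda\ge\log(1+1/\eps^2)$, so $m\ge1$ whenever $\eps\le e^{-B/2}$. For even $n$, use the family in dimension $n-1$ with one extra independent uniform coordinate, and average the queries and the hypothesis over that coordinate. The proof is unchanged, because Lemma~\ref{lem:hide} applies to all $[-1,1]$-valued functions.
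\end{remark}

\end{document}
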